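\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{\textbf{Remark}}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\Delta}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}

\title[An elementary proof of the Cox--K\"allblad theorem]{Model-independent bounds for Asian options: an elementary proof of the Cox--K\"allblad theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

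\begin{document}

\begin{abstract}
Cox and K\"allblad characterised the largest model-based price of an Asian option, for a continuous non-negative payoff function and a finitely supported terminal law on $\R_+$, as the unique viscosity solution of a degenerate second-order equation. We give a short self-contained proof. It uses the known fact, reproved here, that the price is a concave envelope. One inequality for this envelope bounds the value function, gives the supersolution property, and supplies test functions for uniqueness. No dynamic programming principle, comparison theorem or doubling of variables is needed. Uniqueness holds among all continuous solutions with the given boundary values. We can therefore drop the growth bound in the original statement, which may fail unless the payoff function is non-decreasing.
\end{abstract}

\maketitle

\section{Introduction}

A recurring question in mathematical finance, going back to Hobson \cite{Ho}, is how expensive a path-dependent option can be when the asset price $(S_t)_{t\in[0,T]}$ is only known to be a martingale with a given law at maturity. For the Asian option, which pays $F(A_T)$ with $A_T=\int_0^T S_s\,\di s$, Stebegg \cite{St} answered this question for convex $F$. Cox and K\"allblad \cite{CK} removed the convexity assumption by treating the conditional law of $S_T$ as a controlled state variable. Their main result, \cite[Theorem~3.7]{CK}, concerns a continuous $F\ge0$ and a finitely supported terminal law, so that the conditional law moves in a simplex. It identifies the value function as the unique viscosity solution of equation \eqref{eq:pde} below.

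The proof in \cite{CK} passes between formulations of the problem using Monroe's embedding theorem, martingale representation and two time changes, and it uses a Wasserstein continuity estimate, stated for Lipschitz $F$. The value is then squeezed between two families of finite-horizon control problems. The general theory of controlled diffusions \cite{FS}, a second-order comparison principle and the stability of viscosity solutions complete the argument. The later theory of Cox, K\"allblad, Larsson and Svaluto-Ferro \cite{CKLS} covers many more problems, and likewise rests on dynamic programming and finite-dimensional comparison results.

The price itself is now known to have a static description. Herrmann and Stebegg \cite{HS} showed, in a much more general setting, that it is the supremum of $\int F(Ty)\,\theta(\di y)$ over the laws $\theta$ below the terminal law in convex order, and that it equals the price of the corresponding American option. For finitely supported laws, Bayraktar, Cox and Stoev \cite{BCS} had identified the American price with a concave envelope on the simplex, by way of a different equation. The envelope formula that we use is therefore not new. It does not by itself give the uniqueness of solutions to \eqref{eq:pde}, and \cite{HS} quotes the PDE characterisation from \cite{CK}.

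Our contribution is a direct derivation of the whole theorem from the definition of the envelope. The idea is to keep track of the time integral of the conditional \emph{law}, rather than that of its mean. In this variable the envelope satisfies an inequality with a two-line proof (Lemma~\ref{lem:key}). Combined with Jensen's inequality, it bounds the reward of every control. It also turns each supporting hyperplane of the envelope into an explicit smooth function, against which a subsolution can be compared using only the definition (Lemma~\ref{lem:sub}). We rely on basic convexity and It\^o calculus, and on no result from the papers above. Our uniqueness statement needs no growth condition, which also lets us correct the bound stated in \cite{CK}; see Remark~\ref{rem:bound}.

The other ingredients are familiar. Reaching a concave envelope by splitting a probability vector goes back to Aumann and Maschler \cite{AM}, and realising successive splits by Brownian exit times to Dubins \cite{Du}. The viscosity descriptions of concave functions and envelopes behind Lemmas~\ref{lem:sol} and~\ref{lem:super} are those of Alvarez, Lasry and Lions \cite{ALL} and Oberman \cite{Ob}. Equations with a convexity constraint on a simplex also arise in games with incomplete information \cite{CR}, where time-independent data again lead to an envelope \cite[Section~1.4]{GR}.

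Section~\ref{sec:form} sets up the problem, and Section~\ref{sec:proof} contains the entire proof. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:end} discusses the limits of the method.

\section{Problem formulation on the simplex}\label{sec:form}

Throughout, $T>0$, the function $F:\R_+\to\R_+$ is continuous, and $0\le x_0<\dots<x_N$. For a non-empty set $\alpha\subseteq\{0,\dots,N\}$ put $k=|\alpha|-1$, $\x=(x_i)_{i\in\alpha}$ and
\[
 \D=\{\xi\in\R_+^\alpha:\one\cdot\xi=1\},\qquad Q=[0,T]\times\D\times\R_+ .
\]
We regard $\xi\in\D$ as the law $\sum_i\xi^i\delta_{x_i}$, which has mean $\x\cdot\xi$, and write $\alpha(\xi)=\{i:\xi^i>0\}$. Dropping the first entry identifies $\D$ with a full-dimensional simplex in $\R^k$. The interior $\D^\circ$, the boundary $\partial\D$, the Euclidean norm $\|\xi\|\le1$, derivatives in $\xi$ and the controls below all refer to these $k$ coordinates. If $k=0$, then $\D^\circ=\D$ is a single point.

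\begin{problem}[Pricing problem]\label{prob:price}
Given $(t,\xi,a)\in Q$, maximise $\E[F(a+\int_t^TS_s\,\di s)]$ over all filtered probability spaces satisfying the usual conditions and all c\`adl\`ag martingales $(S_s)_{s\in[t,T]}$ with $S_T\sim\xi$.
\end{problem}

As in \cite{CK}, the initial value $S_t$ may be random. The theorem of \cite{CK} is stated for a control version of this problem, which runs on an artificial time scale $r$. Let $k\ge1$, and let $B$ be a real Brownian motion on a filtered space satisfying the usual conditions. A \emph{control} is a progressively measurable process $(\w_r)_{r\ge u}$ in $\R^k$ with $\|\w_r\|\le1$. It drives the state $Z_r=(T_r,\xi_r,A_{T_r})$ from $Z_u=(t,\xi,a)$ according to
\begin{equation}\label{eq:dyn}
 \di\xi_r=\w_r\,\di B_r,\qquad \di T_r=(1-\|\w_r\|^2)\,\di r,\qquad \di A_{T_r}=\x\cdot\xi_r\,\di T_r,
\end{equation}
up to the time $\sigma=\inf\{r\ge u:Z_r\in\Gamma\}$, where
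\[
 \Gamma=\{(t,\xi,a)\in Q: t=T\text{ or }\xi\in\partial\D\}.
\]
Since $\di r=\di T_r+\|\w_r\|^2\di r$, the It\^o isometry gives $\E[\sigma-u]\le T+(\operatorname{diam}\D)^2$. In particular $\sigma$ is finite almost surely.

\begin{problem}[Control problem]\label{prob:control}
Determine the functions $V_\alpha$ on $\R_+\times Q$ given by $V_{\{i\}}(u,t,\xi,a)=F(a+(T-t)x_i)$ and, recursively for $|\alpha|\ge2$, by
\[
 V_\alpha(u,t,\xi,a)=\sup_{\w}\E\Big[V_{\alpha(\xi_\sigma)}(\sigma,Z_\sigma)\one_{\{T_\sigma<T\}}+F(A_{T_\sigma})\one_{\{T_\sigma=T\}}\Big].
\]
\end{problem}

We will find the same value on every probability space, so the supremum may also range over the spaces. To state the equation, write
\[
 \Lc\varphi=\partial_t\varphi+(\x\cdot\xi)\,\partial_a\varphi,\qquad
 \Lambda\varphi=\sup_{\w\in\R^k,\ \|\w\|=1}\w^{\mathrm T}(D^2_\xi\varphi)\,\w,
\]
with $\Lambda\varphi=-\infty$ if $k=0$. The equation and its boundary conditions are
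\begin{gather}
 \max\{\Lc W,\Lambda W\}=0\quad\text{on }Q\setminus\Gamma,\label{eq:pde}\\
 W(T,\xi,a)=F(a),\qquad W=V_{\alpha(\xi)}\quad\text{for }\xi\in\partial\D.\label{eq:bc}
\end{gather}
The operator $\Lc$ differentiates along the lines $h\mapsto(t+h,\xi,a+h\,\x\cdot\xi)$, which we call \emph{characteristics}.

\begin{definition}
A \emph{test function} is a $C^1$ function which is $C^2$ in $\xi$. A continuous function $W:Q\to\R$ is a viscosity \emph{subsolution} of \eqref{eq:pde} if $\max\{\Lc\varphi,\Lambda\varphi\}(z)\ge0$ whenever $\varphi$ is a test function and $W-\varphi$ has a local maximum at $z\in Q\setminus\Gamma$. It is a \emph{supersolution} if the reverse inequality holds at local minima, and a \emph{viscosity solution} if it is both.
\end{definition}

\section{The Concave Envelope and the Viscosity Equation}\label{sec:proof}

\subsection{The envelope and an averaging inequality}

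If the conditional law stays at $\xi$ until maturity, the option pays
\[
 f(t,\xi,a)=F\big(a+(T-t)\,\x\cdot\xi\big).
\]
This function is constant along characteristics. Its least concave majorant in $\xi$ is
\begin{equation}\label{eq:v}
 v(t,\xi,a)=\sup\Big\{\sum_jc_jf(t,\eta_j,a):\ \sum_jc_j\eta_j=\xi\Big\},
\end{equation}
where the supremum is over finite convex combinations of points $\eta_j\in\D$ with weights $c_j>0$. Clearly $v(T,\xi,a)=F(a)$. If $\xi$ lies in a face of $\D$ then so does every $\eta_j$, so $v(t,\xi,a)$ is the same for all $\alpha\supseteq\alpha(\xi)$.

\begin{lemma}\label{lem:cont}
The supremum in \eqref{eq:v} is attained, and $v$ is continuous on $Q$.
\end{lemma}

\begin{proof}
Fix $(t,a)$ and omit it from the notation. The convex hull of the graph of $f$ is compact, and $v(\xi)$ is the height of its highest point over $\xi$. This gives attainment and upper semicontinuity in $\xi$. If $0<\theta<1$, then every $\eta\in\D$ near $\xi$ satisfies $\eta\ge\theta\xi$ in each entry, so $\eta=\theta\xi+(1-\theta)\zeta$ with $\zeta\in\D$. As $v$ is concave and non-negative, $v(\eta)\ge\theta v(\xi)$, which gives lower semicontinuity. Finally,
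\[
 |v(t,\xi,a)-v(t',\xi,a')|\le\max_{\eta\in\D}|f(t,\eta,a)-f(t',\eta,a')|,
\]
so $v$ is continuous in $(t,a)$, uniformly in $\xi$.
\end{proof}

Fix $t_0\in[0,T)$ and $a_0\ge0$. For $\xi\in\D$ and $b\in\R_+^\alpha$ with $\one\cdot b\le T-t_0$, define
\[
 \Pi(b,\xi)=(t_0+\one\cdot b,\ \xi,\ a_0+\x\cdot b)\in Q,\qquad
 M(b,\xi)=\frac{b+(T-t_0-\one\cdot b)\,\xi}{T-t_0}\in\D .
\]
One should think of $b$ as the integral of the conditional law since time $t_0$. Then $\Pi$ is the current state, and $M$ is the average of the conditional law over $[t_0,T]$ if it does not move again. The map $M$ is affine in $\xi$, and
\begin{equation}\label{eq:inv}
 M(0,\xi)=\xi,\qquad M(b+h\xi,\xi)=M(b,\xi).
\end{equation}

\begin{lemma}\label{lem:key}
We have $v(\Pi(b,\xi))\le v(t_0,M(b,\xi),a_0)$. In particular, $v$ is non-increasing along characteristics.
\end{lemma}

\begin{proof}
By definition, $f(\Pi(b,\xi))=f(t_0,M(b,\xi),a_0)$. The right-hand side of the inequality is therefore a concave majorant of $\xi\mapsto f(\Pi(b,\xi))$, and the left-hand side is the least one. For the second claim take $b=h\xi$.
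\end{proof}

\subsection{Identification of the value}

\begin{proposition}\label{prop:value}
For every $\alpha$ and $u$ we have $V_\alpha(u,\cdot)=v$ on $Q$. The value of Problem~\ref{prob:price} is also $v$, and it is attained.
\end{proposition}

\begin{proof}
We use induction on $k$, the case $k=0$ being the definition. By the induction hypothesis, $V_\alpha=\sup_\w\E[v(Z_\sigma)]$. If the starting point $(t_0,\xi,a_0)$ lies in $\Gamma$, then $\sigma=u$ and we are done. So let $t_0<T$ and $\xi\in\D^\circ$.

Given a control, put $b_r=\int_u^r\xi_s\,\di T_s\in\R_+^\alpha$ and $M_r=M(b_r,\xi_r)$ for $u\le r\le\sigma$. Then $Z_r=\Pi(b_r,\xi_r)$, and the product rule gives $(T-t_0)\,\di M_r=(T-T_r)\,\di\xi_r$. Thus $(M_{r\wedge\sigma})$ is a bounded martingale started at $\xi$. By Lemma~\ref{lem:key} and Jensen's inequality,
\[
 \E[v(Z_\sigma)]\le\E[v(t_0,M_\sigma,a_0)]\le v(t_0,\xi,a_0).
\]

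For the converse, suppose that the current law is $c\eta+(1-c)\zeta$, where $0<c<1$ and $\eta\ne\zeta$ lie in $\D^\circ$. We can \emph{split} it by using $\w=(\eta-\zeta)/\|\eta-\zeta\|$ until $\xi_r$ reaches $\eta$ or $\zeta$. These outcomes have probabilities $c$ and $1-c$, and meanwhile $T_r$ and $A_{T_r}$ do not move. Consider the controls which perform a finite tree of splits and then use $\w=0$; their reward is $f(t_0,\xi_\sigma,a_0)$. Let $g(\xi)$ be the supremum of their expected rewards. The empty tree shows that $g\ge f(t_0,\cdot,a_0)$, and joining two trees by an initial split shows that $g$ is concave on $\D^\circ$. Hence, for an optimal combination in \eqref{eq:v} and $0<\eps<1$,
\[
 V_\alpha(u,t_0,\xi,a_0)\ge g(\xi)\ge\sum_jc_jf\big(t_0,(1-\eps)\eta_j+\eps\xi,a_0\big).
\]
The last sum tends to $v(t_0,\xi,a_0)$ as $\eps\to0$, which completes the induction.

In Problem~\ref{prob:price} we may assume $t<T$. Let $(\pi_s)$ be a c\`adl\`ag version of the conditional law of $S_T$, so that $S_s=\x\cdot\pi_s$. Its average $\bar\pi$ over $[t,T]$ lies in $\D$ and has mean $\xi$. The payoff equals $f(t,\bar\pi,a)\le v(t,\bar\pi,a)$, so its expectation is at most $v(t,\xi,a)$. To attain this bound, take an optimal combination in \eqref{eq:v}, draw $j$ with probability $c_j$ at time $t$, set $S_s=\x\cdot\eta_j$ for $s<T$, and draw $S_T$ from $\eta_j$ at time $T$.
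\end{proof}

\subsection{Existence and uniqueness}

\begin{lemma}\label{lem:sol}
The function $v$ is a viscosity solution of \eqref{eq:pde}.
\end{lemma}

\begin{proof}
Let $z=(t,\xi,a)\in Q\setminus\Gamma$, and let $\varphi$ be a test function with $\varphi(z)=v(z)$. If $\varphi\le v$ near $z$, then $\Lambda\varphi(z)\le0$ because $v$ is concave in $\xi$, and $\Lc\varphi(z)\le0$ because $v$ is non-increasing along characteristics.

Suppose instead that $\varphi\ge v$ near $z$. If $v(z)=f(z)$, then $\varphi$ also touches $f$ from above at $z$. As $f$ is constant along characteristics, $\Lc\varphi(z)\ge0$. If $v(z)>f(z)$, then an optimal combination in \eqref{eq:v} has some $\eta_j\ne\xi$. For small $s>0$, the concavity of $v$ gives
\[
 \sum_jc_j\,\varphi\big(t,\xi+s(\eta_j-\xi),a\big)\ge(1-s)v(z)+s\sum_jc_jf(t,\eta_j,a)=\varphi(z).
\]
The first-order terms in $s$ on the left cancel. Therefore
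\[
 \sum_jc_j(\eta_j-\xi)^{\mathrm T}D_\xi^2\varphi(z)(\eta_j-\xi)\ge0,
\]
and so $\Lambda\varphi(z)\ge0$.
\end{proof}

For uniqueness we treat supersolutions and subsolutions separately.

\begin{lemma}\label{lem:super}
Every supersolution $W$ of \eqref{eq:pde} is (i) concave in $\xi$, and (ii) non-increasing along characteristics.
\end{lemma}

\begin{proof}
Suppose that (i) or (ii) fails. By continuity, it fails on a segment $z(s)$, $s\in[0,1]$, in the interior of $Q$. We choose $s_0\in(0,1)$ and a smooth function $\psi$ such that $W(z(s))-\psi(s)$ is positive at $s=0,1$ and non-positive at $s_0$.
\begin{itemize}
\item[(i)] Only $\xi$ varies along the segment, and $W(z(\cdot))$ lies strictly below its chord at some $s_0$. Let $\psi(s)$ be the chord minus $\eps(1+s-s^2)$, with $\eps>0$ small. Then $\psi''>0$.
\item[(ii)] The segment runs forward along a characteristic. After extending it slightly backwards, we have $W(z(s_0))<W(z(1))$ for some $s_0\in(0,1)$. Let $\psi(s)=W(z(s_0))+\eps(1-e^{-\kappa(s-s_0)})$, with $\eps>0$ small and then $\kappa$ large. Then $\psi'>0$.
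\end{itemize}
Complete $s$ to smooth coordinates $(s,y)$ on $\R^{k+2}$ with $y=0$ on the segment. In case (i) use affine coordinates. In case (ii) let $s$ be an affine function of $t$, and let $y$ be $(\xi,a-t\,\x\cdot\xi)$ minus a constant, so that $\Lc s>0$ and $\Lc y=0$. For every $n$, the function $\varphi=\psi(s)-n\|y\|^2$ then satisfies $\Lambda\varphi>0$ in case (i), and $\Lc\varphi>0$ in case (ii).

Take $\delta>0$ so small that the cylinder $\{0\le s\le1,\ \|y\|\le\delta\}$ lies in the interior of $Q$ and $W>\psi$ on its two ends. For large $n$, the difference $W-\varphi$ is positive on the whole boundary of the cylinder. It is non-positive at $z(s_0)$, so it has an interior minimum. This contradicts the supersolution property.
\end{proof}

\begin{lemma}\label{lem:sub}
Let $k\ge1$. If $W$ is a subsolution of \eqref{eq:pde} and $W\le v$ on $\Gamma$, then $W\le v$ on $Q$.
\end{lemma}

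\begin{proof}
Fix $t_0<T$, $a_0\ge0$ and an affine function $\ell\ge v(t_0,\cdot,a_0)$ on $\D$. A concave function has a supporting hyperplane at each point of $\D^\circ$, so it suffices to show that $W(t_0,\cdot,a_0)\le\ell$. For $\eps>0$ define
\[
 \psi(b,\xi)=\ell(M(b,\xi))+\eps\Big(\sum_{i\in\alpha}\frac1{b^i}+1-\|\xi\|^2\Big)
\]
on $\{b\in(0,\infty)^\alpha:\one\cdot b\le T-t_0\}\times\D$. By Lemma~\ref{lem:key}, $\psi\ge v\circ\Pi$. We claim that also $\psi\ge W\circ\Pi$. Letting $\eps\to0$ and then $b\to0$ will finish the proof.

Suppose the claim is false. The function $W\circ\Pi$ is bounded, and $\psi\to\infty$ as $\min_ib^i\to0$. Hence $W\circ\Pi-\psi$ attains a positive maximum, say at $(b_*,\xi_*)$. At the point $z_*=(t_*,\xi_*,a_*)=\Pi(b_*,\xi_*)$ we have $W>v$, so $z_*\notin\Gamma$.

Since there are at least two distinct atoms, the linear map $b\mapsto(\one\cdot b,\x\cdot b)$ takes $\R^\alpha$ onto $\R^2$. Choose a linear right inverse $J$ with $J(1,\x\cdot\xi_*)=\xi_*$, and for $(t,\xi,a)$ near $z_*$ put
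\[
 b(t,a)=b_*+J(t-t_*,a-a_*),\qquad\varphi(t,\xi,a)=\psi(b(t,a),\xi).
\]
As $\Pi(b(t,a),\xi)=(t,\xi,a)$, the difference $W-\varphi$ has a local maximum at $z_*$. But $M$ is affine in $\xi$, so $\Lambda\varphi(z_*)=-2\eps<0$, while \eqref{eq:inv} gives
\[
 \Lc\varphi(z_*)=\frac{\di}{\di h}\Big|_{h=0}\psi(b_*+h\xi_*,\xi_*)=-\eps\sum_{i\in\alpha}\frac{\xi_*^i}{(b_*^i)^2}<0 .
\]
This contradicts the subsolution property.
\end{proof}

\begin{theorem}[cf.\ {\cite[Theorem~3.7]{CK}}]\label{thm:main}
Let $F:\R_+\to\R_+$ be continuous, let $0\le x_0<\dots<x_N$, and let $\alpha\subseteq\{0,\dots,N\}$ be non-empty. Then $V_\alpha$ does not depend on $u$. It equals both the envelope \eqref{eq:v} and the value of Problem~\ref{prob:price}, and it satisfies
\begin{equation}\label{eq:bound}
 0\le V_\alpha(u,t,\xi,a)\le\max\{F(y):a\le y\le a+(T-t)x_N\}.
\end{equation}
It is the only continuous function on $Q$ which solves \eqref{eq:pde} in the viscosity sense and satisfies \eqref{eq:bc}.
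\end{theorem}

\begin{proof}
The identifications are Proposition~\ref{prop:value}, and \eqref{eq:bound} follows from \eqref{eq:v}. The conditions \eqref{eq:bc} now say precisely that $W=v$ on $\Gamma$. By Lemmas~\ref{lem:cont} and~\ref{lem:sol}, $v$ is a continuous viscosity solution.

Let $W$ be any viscosity solution satisfying \eqref{eq:bc}. Following a characteristic to time $T$, Lemma~\ref{lem:super}(ii) gives $W\ge f$. Since $W$ is concave in $\xi$ by Lemma~\ref{lem:super}(i), it follows that $W\ge v$. If $k\ge1$, Lemma~\ref{lem:sub} gives $W\le v$. If $k=0$, the equation is $\Lc W=0$, so $-W$ is also a supersolution. Then $W$ is constant along characteristics, and $W=f=v$.
\end{proof}

\begin{remark}\label{rem:bound}
In \cite{CK}, $V_\alpha$ is described as the unique non-negative solution bounded by $F(a+(T-t)x_N)$. For non-decreasing $F$ this bound is \eqref{eq:bound}. For other $F$ it can fail: if $F(y)=e^{-y}$, $N=1$, $x_0=0$, $x_1=1$ and $\xi=\delta_0$, then $V_\alpha=e^{-a}>F(a+T-t)$ for $t<T$. Theorem~\ref{thm:main} corrects the bound. It imposes neither a bound nor a sign on competing solutions, so it contains the uniqueness assertion of \cite{CK} for every continuous $F\ge0$.
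\end{remark}

\begin{remark}
Lemmas~\ref{lem:super} and~\ref{lem:sub} use only smooth test functions, at points with $t>0$ and $a>0$. The theorem therefore holds whether or not the equation is imposed at $t=0$ and $a=0$. If a competing solution depends on the parameter $u$, uniqueness applies for each $u$ separately.
\end{remark}

\section{Examples}\label{sec:ex}

Formula \eqref{eq:v} lets us compute the solution directly. Fix $t<T$ and $a\ge0$, and write $y_i=a+(T-t)x_i$.

\subsection{Convex payoffs}
If $F$ is convex, then $f(t,\cdot,a)$ lies below the affine function which agrees with it at the vertices of $\D$. Splitting $\xi$ into the vertices is thus optimal, and $V_\alpha=\sum_i\xi^iF(y_i)$. This is the finitely supported case of the formula in \cite{St} and \cite[Lemma~4.1]{CK}.

\subsection{A call spread}
Let $\alpha=\{0,1\}$. The map $\xi\mapsto y=a+(T-t)\,\x\cdot\xi$ is an affine bijection from $\D$ to $[y_0,y_1]$, so $V_\alpha$ is the concave envelope of $F$ on this interval, evaluated at $y$. For $F(y)=(y-K_1)_+-(y-K_2)_+$ with $y_0\le K_1<K_2\le y_1$, we obtain
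\[
 V_\alpha=(K_2-K_1)\min\Big\{1,\frac{y-y_0}{K_2-y_0}\Big\};
\]
compare \cite[Example~4.3]{CK}.

\section{Conclusions and Further Work}\label{sec:end}

The proof works because a time average of conditional laws is again a law, with the same expectation. This feature belongs to the Asian payoff, and our argument does not replace the general theory of \cite{CKLS}. We leave two questions open.
\begin{itemize}
\item For the weighted averages of \cite[Remark~3.8]{CK}, with a weight that changes sign, the analogue of $M$ need not lie in the simplex. Is there a substitute for Lemma~\ref{lem:key}?
\item Lemma~\ref{lem:sub} uses compactness and a barrier with one term for each atom. Can the same test functions be adapted to prove uniqueness directly on a space of general terminal laws?
\end{itemize}

\end{document}
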